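\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\title{A Short Proof that Manipulating Issue Significance Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An election can be swayed without changing anyone's opinions, by changing how much each issue matters.
Estornell, Das, Elkind and Vorobeychik showed that choosing issue weights to maximize a candidate's support is NP-hard, even with two candidates, binary issues and an unconstrained attacker.
We give a short proof of this theorem directly from Independent Set.
It uses one issue per vertex, one extra issue and two kinds of voters, and it never forces the weights to be discrete.
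Padding the construction shows that, for binary issues and an unconstrained attacker, winning the plurality is NP-complete, and maximizing support stays hard when there is exactly one voter for each positive number of agreements with the preferred candidate.
A variant removes the dependence on tie-breaking, and gives hardness for logistic stochastic voting when the sharpness is part of the input.
\end{abstract}

\section{INTRODUCTION}

Voters seldom agree with a candidate on everything, so their choices depend on which issues they consider important.
A party that can steer public attention may therefore be able to steer an election.
\citet{estornell} formalized this threat in the spatial model of voting: each voter supports the nearest candidate under a weighted distance, and an attacker sets the weights.
Their main theorem states that maximizing the votes of a preferred candidate is NP-hard, even with two candidates, binary issues and no limit on the attacker's strength.

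The obstacle to a reduction is that the weights are continuous, while binary issues offer only one kind of constraint: some set of issues must carry at least half of the weight.
The original proof meets this obstacle by making the weights discrete.
It starts from control by issue selection, whose hardness for binary issues rests on a further reduction from Hitting Set \citep{lu}.
It then doubles the issues and builds six families of voters, five of which serve to force every optimal weight to be either zero or a common positive value.

We show that this discretization is unnecessary.
Given a graph, take one issue for each vertex and one extra issue, and write the weight of the latter as $\frac12-t$.
A single voter can then demand $w_a\ge t$ for a vertex $a$, or $w_a+w_b\le t$ for an edge $\{a,b\}$.
The attacker is free to choose $t$, but the edge demands alone make it positive, and for any positive $t$ the vertices whose demands are met form an independent set.

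This proves the main theorem in full (Theorem~\ref{thm:main}), assuming only that Independent Set is NP-hard.
The rest of the paper consists of extensions, none of which is needed for that proof.
Theorems~\ref{thm:majority} and~\ref{thm:tiers} recover by padding the other two deterministic hardness results of \citet{estornell}.
Theorem~\ref{thm:gap} shows that ties play no essential role, and Theorem~\ref{thm:stochastic} applies it to logistic voting with the sharpness given in the input.

\medskip
\noindent{\bf Related Work }
The computational study of election control goes back to \citet{bartholdi}.
In the spatial model, attackers have been allowed to select issues \citep{lu}, to reweight them \citep{estornell}, and to alter how a candidate is perceived \citep{wu}.
We take from \citet{estornell} the model and three auxiliary devices: copying a voter to make a constraint mandatory, adding unwinnable voters to turn a vote target into a majority, and giving voters private issues to separate their agreement counts.
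The second device also appears in \citet{lu}, as does the use of an extra issue for the right-hand side of a linear system.

Max Support is a special case of the problem of satisfying as many linear inequalities as possible \citep{johnson,amaldi}, and graph reductions are known for several of its neighbors.
\citet[Theorem~3.4]{lu} reduce Independent Set to issue selection with one issue and one voter per vertex, using real-valued positions.
\citet[Theorem~3]{constantinescu} encode Independent Set by voters over binary issues, with a distinguished extra issue, but their variables are discrete and their issues are paired so that unwanted terms cancel.
Closest in form is the reduction from Clique of \citet[Theorem~B.3]{choo}, who show that finding a lottery acceptable to the most agents is hard for utilities in $\{0,1\}$.
Their reduction may choose the acceptance thresholds, and uses the reciprocal of the clique size as one of them, whereas every threshold in our setting is $\frac12$.
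What we add is the observation that one extra issue supplies a small threshold, and that no gadget is needed to fix its value or to keep it positive.

\section{MODEL}

We use the model of \citet{estornell}.
Candidates $\bc_1,\dots,\bc_m$ and voters $\bv_1,\dots,\bv_n$ are points in $\mathbb{R}^\ell$, with one coordinate per issue.
Several voters may share a position.
Issues are \emph{binary} if all positions lie in $\{0,1\}^\ell$.
A \emph{weight vector} $\bw$ has $\ell$ nonnegative entries that sum to $1$.
For a fixed real $p\ge1$, it defines the distances
\[
d_{i,j}=\Big(\sum_{k=1}^{\ell}w_k\,|c_{i,k}-v_{j,k}|^p\Big)^{1/p}.
\]

An attacker who favors $\bc_1$ replaces an initial weight vector $\bw^0$ by a weight vector $\bw$, subject to one of two restrictions.
\begin{enumerate}
\item \textbf{Normed budget:} $\|\bw-\bw^0\|_p\le B$.
\item \textbf{Intervals:} $\bw$ lies in a given box $I\subseteq[0,1]^\ell$.
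\end{enumerate}
If $B=\infty$ or $I=[0,1]^\ell$, every weight vector is available, and we call the attacker \emph{unconstrained}.
Hardness in this case implies hardness for both general problems.

Under \emph{deterministic voting}, each voter chooses a nearest candidate, and ties go to the smallest index.
\emph{Max Support} asks for weights that give $\bc_1$ as many votes as possible.
\emph{Majority Vote} asks whether some weights give $\bc_1$ at least as many votes as every rival.
Under \emph{stochastic voting}, the distances determine a probability for each candidate, and the attacker maximizes the expected support of $\bc_1$.

\section{DETERMINISTIC VOTING}

Our constructions place $\bc_1$ at $\langle1,\dots,1\rangle$ and $\bc_2$ at $\langle0,\dots,0\rangle$.
We specify a voter $\bv_j\in\{0,1\}^\ell$ by the \emph{agreement set} $A_j=\{k:v_{j,k}=1\}$, and write $w(A)=\sum_{k\in A}w_k$.
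Since $d_{1,j}^p=1-w(A_j)$ and $d_{2,j}^p=w(A_j)$, in an election between these two candidates
\begin{equation}\label{eq:vote}
\bv_j\text{ votes for }\bc_1\quad\Longleftrightarrow\quad w(A_j)\ge\tfrac12 ,
\end{equation}
whatever the value of $p$.

\subsection{HARDNESS OF CONTROL WITH BINARY ISSUES}

We begin with the problem from which all our reductions start.

\begin{definition}
An instance of \emph{Independent Set} is a graph $G=(U,E)$, with $q$ vertices and $h$ edges, and an integer $s$.
The question is whether $G$ has $s$ pairwise nonadjacent vertices.
\end{definition}

This problem is NP-complete \citep{garey}.
We may assume that $2\le s\le q$, as other instances are trivial.
We may also assume that $q\ge3$ and that no vertex is isolated, since adding a vertex adjacent to all others does not change the answer.

\begin{theorem}[{\citealp[Theorem~1]{estornell}}]\label{thm:main}
Max Support is NP-hard for two candidates and binary issues, even if $B=\infty$ or $I=[0,1]^\ell$.
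\end{theorem}

\begin{proof}
Given $(G,s)$, let the issues be the vertices in $U$ together with one extra issue $0$. Create
\begin{itemize}
\item for each vertex $a$, one \emph{vertex voter} with agreement set $\{0,a\}$;
\item for each edge $\{a,b\}$, $q$ identical \emph{edge voters} with agreement set $U\setminus\{a,b\}$.
\end{itemize}
This takes polynomial time.
We claim that $\bc_1$ can win at least $K=qh+s$ of the $qh+q$ voters if and only if $G$ has an independent set of size $s$.

Let $S$ be such a set, and let $t=1/(2s-2)\le\frac12$.
Give weight $t$ to each vertex in $S$, weight $\frac12-t$ to issue $0$, and no weight to the other issues.
The total is $\frac12+(s-1)t=1$.
The agreement set of each vertex voter from $S$ has weight $\frac12$.
An edge contains at most one vertex of $S$, so the agreement set of each edge voter has weight at least $(s-1)t=\frac12$.
Thus $\bc_1$ wins at least $K$ voters.

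Conversely, suppose that $\bw$ wins at least $K$ voters.
Fewer than $q$ voters are lost, and identical voters vote alike, so every edge voter is won.
Passing to complements in~\eqref{eq:vote}, we get
\begin{equation}\label{eq:edge}
w_0+w_a+w_b\le\tfrac12\qquad\text{for every edge }\{a,b\}.
\end{equation}
In particular $w_0\neq1$, so some vertex has positive weight.
Applying~\eqref{eq:edge} to an edge at that vertex gives $w_0<\frac12$.
Adding this to~\eqref{eq:edge} yields
\[
(w_0+w_a)+(w_0+w_b)<1\qquad\text{for every edge }\{a,b\},
\]
so the vertex voters of $a$ and $b$ are not both won.
Hence the vertices whose voters are won form an independent set, and there are at least $K-qh=s$ of them.
\end{proof}

To pass from counting votes to winning, we pad the electorate until $K$ votes are a bare majority.

\begin{theorem}[{\citealp[Theorem~2]{estornell}}]\label{thm:majority}
For any number $m\ge2$ of candidates, Majority Vote with binary issues and an unconstrained attacker is NP-complete.
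\end{theorem}

\begin{proof}
Add $q(h-1)+2s-1$ voters with empty agreement sets to the election above.
They never vote for $\bc_1$, and there are now $2K-1$ voters.
So $\bc_1$ wins exactly when it gets at least $K$ of the original votes, which proves hardness for $m=2$.

For $m>2$, give $\bc_3,\dots,\bc_m$ position $0$ on the existing issues.
To keep the candidates distinct, add for each $i\ge3$ an issue on which $\bc_1$ and $\bc_i$ take position $1$, while all other candidates and all voters take position $0$.
No voter is closer to $\bc_i$ than to $\bc_2$, so $\bc_i$ gets no votes and~\eqref{eq:vote} still holds.
The new issues lie in no agreement set, so their weight can be moved to issue $0$ without losing a vote.
The answer is therefore unchanged.

For membership in NP, guess every voter's choice and check that $\bc_1$ wins.
The weight vectors that produce these choices are described by comparisons between the quantities $d_{i,j}^p$.
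These are linear inequalities in $\bw$ with coefficients in $\{-1,0,1\}$, some of them strict because of tie-breaking.
To test feasibility, give the strict inequalities a common slack $\delta\le1$, maximize $\delta$ by linear programming, and accept if a positive value is attained.
\end{proof}

The membership argument also allows rational interval constraints.
When a finite normed budget is part of the input, we claim only hardness, which holds because $B=2$ already leaves the attacker unconstrained.

\citet[Theorem~3]{estornell} also state that Max Support is hard when, for each $r\in\{1,\dots,\ell\}$, only $\Theta(1)$ voters agree with $\bc_1$ on exactly $r$ issues.
A different padding gives this with exactly one voter for each $r$.

\begin{theorem}\label{thm:tiers}
Max Support is NP-hard for two candidates, $\ell$ binary issues and an unconstrained attacker, even if there are exactly $\ell$ voters and each $\bv_j$ agrees with $\bc_1$ on exactly $j$ issues.
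\end{theorem}

\begin{proof}
Let $N=qh+q+1$.
Number the voters of Theorem~\ref{thm:main} as $\bv_2,\dots,\bv_N$, with the vertex voters first, and add a voter $\bv_1$ with agreement set $\{0\}$.
This voter cannot help to reach $K$ votes.
Indeed, if $K$ voters are won, then at least $K-1>qh$ original voters are won, so fewer than $q$ of them are lost.
As before, this gives $w_0<\frac12$, and $\bv_1$ is lost.

We now have $1\le|A_j|\le j$ for all $j\le N$.
For each such $j$, create $j-|A_j|$ new issues and add them to $A_j$ alone.
The resulting number $\ell$ of issues is at least $|A_N|=N$ and is $O(N^2)$.
For each $j$ with $N<j\le\ell$, add a voter whose agreement set consists of all $q+1$ old issues and any $j-q-1$ new ones.
Then $|A_j|=j$ for all $j\le\ell$.

Consider a new issue created for $\bv_j$, and any old issue in $A_j$.
Every agreement set that contains the former also contains the latter, so moving weight from the former to the latter loses no vote.
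Hence some optimal weight vector uses only old issues.
Any weight vector on the old issues wins the last $\ell-N$ voters, while the first $N$ vote as before.
So $\bc_1$ can get at least $K+\ell-N$ votes if and only if $G$ has an independent set of size $s$.
\end{proof}

\subsection{HARDNESS WITHOUT TIES}

The proof of Theorem~\ref{thm:main}, like the original proof, uses the rule that tied voters choose $\bc_1$.
Splitting each vertex into three issues replaces these ties by a margin.

\begin{theorem}\label{thm:gap}
Let $(G,s)$ be as above, and let $\epsilon=1/(50q)$.
One can construct in polynomial time an integer $K$ and a two-candidate election, with binary issues and $2K-1$ voters, such that:
\begin{enumerate}
\item[(a)] if $G$ has an independent set of size $s$, then some weight vector gives $w(A_j)\ge\frac12+\epsilon$ for at least $K$ voters;
\item[(b)] otherwise, every weight vector gives $w(A_j)\ge\frac12-\epsilon$ for at most $K-1$ voters.
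\end{enumerate}
\end{theorem}

\begin{proof}
Take an issue $0$ and three issues $a_1,a_2,a_3$ for each vertex $a$.
The vertex voter of $a$ has agreement set $\{0,a_1,a_2,a_3\}$.
For each edge $\{a,b\}$ and each of the three pairs $\{i,i'\}\subset\{1,2,3\}$, create $q$ edge voters who agree with $\bc_1$ on every issue except $0,a_i,a_{i'},b_i,b_{i'}$.
Let $K=3qh+s$, and add voters with empty agreement sets until there are $2K-1$ in all.

For (a), let $S$ be an independent set of size $s$, and let $D=12s-10$.
Give weight $2/D$ to each of the $3s$ issues of $S$, and the remaining weight $(6s-10)/D$ to issue $0$.
Every edge voter and every vertex voter from $S$ has
\[
w(A_j)\ge\frac{6s-4}{D}=\frac12+\frac1D>\frac12+\epsilon .
\]

For (b), suppose that at least $K$ voters satisfy $w(A_j)\ge\frac12-\epsilon$.
They are among the $3qh+q$ vertex and edge voters, so, as before, they include all edge voters and at least $s$ vertex voters.
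The edge voters give
\begin{equation}\label{eq:gap}
w_0+w_{a_i}+w_{a_{i'}}+w_{b_i}+w_{b_{i'}}\le\tfrac12+\epsilon
\end{equation}
for every edge $\{a,b\}$ and every pair $\{i,i'\}$.
Since $G$ has no independent set of size $s$, two of the vertex voters belong to adjacent vertices $a$ and $b$.
Let $W$ be the total weight of the six issues of $a$ and $b$.
Adding the inequalities of these two voters, and summing~\eqref{eq:gap} over the three pairs, we obtain
\[
2w_0+W\ge1-2\epsilon\qquad\text{and}\qquad 3w_0+2W\le\tfrac32+3\epsilon .
\]
Hence $w_0\ge\frac12-7\epsilon$.
As no vertex is isolated, each of the other $3q$ issues occurs in some inequality~\eqref{eq:gap}, and so has weight at most $8\epsilon$.
The total weight is then at most $\frac12+\epsilon+24q\epsilon<1$, a contradiction.
\end{proof}

In case (a) a majority can be made to strictly prefer $\bc_1$, while in case (b) a majority always strictly prefers $\bc_2$.
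Thus, with two candidates, binary issues and an unconstrained attacker, both objectives are NP-hard whether a tied voter is counted for one candidate, for both or for neither.

\section{STOCHASTIC VOTING}

\citet[Theorem~13]{estornell} prove hardness for sigmoidal voting probabilities by a separate reduction from Max-2SAT.
Their analysis uses three-valued issues and a logistic function whose sharpness grows with the instance.
For logistic voting, the margin in Theorem~\ref{thm:gap} makes a separate reduction unnecessary.

\begin{definition}
Under two-candidate \emph{logistic voting} with sharpness $\alpha>0$, voter $\bv_j$ chooses $\bc_1$ with probability $\theta(d_{2,j}^p-d_{1,j}^p)$, where $\theta(z)=(1+e^{-\alpha z})^{-1}$, and otherwise chooses $\bc_2$.
\end{definition}

\begin{theorem}\label{thm:stochastic}
Under logistic voting with $\alpha$ part of the input, maximizing the expected support of $\bc_1$ is NP-hard, even for two candidates, binary issues and an unconstrained attacker.
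The same holds for $\alpha=1$ if positions lie in $\{0,L\}^\ell$ for an integer $L$ given in the input.
\end{theorem}

\begin{proof}
Take the election of Theorem~\ref{thm:gap}, which has $n=2K-1$ voters, and set $\alpha=n/\epsilon=50qn$.
Voter $\bv_j$ chooses $\bc_1$ with probability $\theta(2w(A_j)-1)$.
The function $\theta$ is increasing, and
\[
\theta(-2\epsilon)=1-\theta(2\epsilon)=\frac{1}{1+e^{2n}}<\frac1{3n}.
\]
In case (a), some weight vector therefore has expected support at least $K(1-\frac1{3n})\ge K-\frac13$.
In case (b), every weight vector has expected support at most $K-1+\frac{n}{3n}=K-\frac23$.
Evaluating the optimum to constant additive precision distinguishes the two cases.

For the second claim, replace position $1$ by $L=50qn$ throughout.
This multiplies $d_{2,j}^p-d_{1,j}^p$ by $L^p\ge50qn$, so the same bounds on expected support hold with $\alpha=1$.
\end{proof}

\section{CONCLUSION}

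With two candidates and binary issues, the hardness of manipulating issue significance follows from one inequality per vertex and one per edge of a graph.
The weights need not be made discrete, because the set of voters who are won already is.
Small changes to the construction handle plurality winning, one voter per agreement count, other treatments of ties, and logistic voting with the sharpness in the input.
Our reductions create only a gap of about one vote in a large electorate, so they do not determine how well Max Support can be approximated.

\end{document}
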